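# Relaxation and discrete approximations of neutral functional differential inclusions with independent state-dependent delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study neutral functional differential inclusions with several state-dependent delays, without convexity or linearity in the velocities. The right-hand side is continuous, bounded and compact-valued. The delays are positive and $C^1$, their state gradients are linearly independent, and the deviating arguments increase strictly. We prove that the limits of solutions with uniformly vanishing residual are exactly the Young measures that satisfy the inclusion and one weighted marginal identity per delay. These identities extend Warga's weak relaxation, which can be inexact for fixed delays. If the right-hand side is enlarged by a ball of small radius $r$, the relaxation is exact for all but countably many $r$. The same is true of relaxation stability, for each continuous cost and closed endpoint constraint. Exceptional radii do occur. Whenever the relaxed problem is feasible, polygonal approximations with slowly vanishing tolerances converge to it.

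*Keywords:* Neutral functional differential inclusions; State-dependent delays; Relaxation stability; Discrete approximations; Young measures

## 1. Introduction

Let $\tau_1,\dots,\tau_d:\mathbb R\times\mathbb R^n\to\mathbb R$ be delays, put $\vartheta_i(t,x):=t-\tau_i(t,x)$, and let $V\subset\mathbb R^n$ be compact and convex. An *arc* is a Lipschitz function $x$ on $I:=[a-\Delta,b]$ that equals a given function $c$ on $[a-\Delta,a]$ and has $\dot x(t)\in V$ a.e. For $t\in[a,b]$ write
$$\theta^x_i(t):=\vartheta_i(t,x(t)),\qquad z^x(t):=\big(t,x(t),(x(\theta_i^x(t)))_{i=1}^d\big),\qquad w^x(t):=\big(\dot x(\theta_i^x(t))\big)_{i=1}^d .$$
For $r\ge0$, problem $(P_r)$ is to
$$\text{minimize } J[x]:=f_0(x(b))+\int_a^b f\big(z^x(t),\dot x(t),w^x(t)\big)\,dt \tag{1.1}$$
over the arcs that satisfy the neutral inclusion
$$\dot x(t)\in F\big(z^x(t),w^x(t)\big)+r\mathbb B\quad\text{a.e. }t\in[a,b] \tag{1.2}$$
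and the endpoint constraint
$$x(b)\in\Omega. \tag{1.3}$$
Here $\mathbb B$ is the closed unit ball. The number $r$ may be a tolerance or the bound on an additive control.

Wang [15] proved convergence of discrete approximations for one constant delay, building on Mordukhovich [8] and Mordukhovich and Wang [9]. There the inclusion is linear in the delayed velocity and the integrand is convex in both velocities. Stability with respect to relaxation by $\operatorname{co}F$ is a hypothesis. This leaves two questions. What do discrete approximations converge to without such structure, and when does relaxation stability hold?

The underlying difficulty is known from the theory of delayed controls. Warga proposed to relax by joint laws of current and delayed values whose marginals agree at the shifted times. Rosenblueth and Vinter [12] showed that this *weak relaxation* can be strictly larger than the closure of the ordinary controls. The closure has an abstract description [16,17], and concrete ones under commensurability conditions [12–14]. All these results concern delays prescribed in advance. The recent study [6] of state-dependent delays treats retarded equations with one delay under a convexity condition. We know of no relaxation theorem for neutral inclusions with several state-dependent delays.

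We show that a weighted form of the weak relaxation is the correct one when the state acts on the delays independently. Put $\mathcal D:=\{(t,x)\mid a\le t\le b,\ x\in c(a)+(t-a)V\}$. The assumptions are as follows.

- **(A1)** $F$ has nonempty compact values and is Hausdorff continuous on $[a,b]\times\mathbb R^{n(d+1)}\times V^d$. For some $r_0>0$, always $F(z,w)+r_0\mathbb B\subset V$. The function $c$ is $C^1$, with $\dot c(t)\in V$.
- **(A2)** Each $\tau_i$ is $C^1$. For $(t,x)\in\mathcal D$ and $v\in V$ one has $0<\tau_i(t,x)<\Delta$ and
$$g_i(t,x,v):=\partial_t\vartheta_i(t,x)+\nabla_x\vartheta_i(t,x)\cdot v>0.$$
- **(A3)** The gradients $\nabla_x\tau_1,\dots,\nabla_x\tau_d$ are linearly independent at each point of $\mathcal D$.

By compactness there are $\tau_0,\kappa>0$ such that $\tau_0\le\tau_i\le\Delta-\tau_0$ and $\kappa\le g_i\le1/\kappa$ on $\mathcal D\times V$. All radii $r,r',\dots$ below lie in $[0,r_0)$.

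Under (A1)–(A3), every relaxed trajectory of radius $r$ is a limit of ordinary trajectories of any radius $r'>r$ with the same endpoint (Theorem 2.2). Section 3 contains the main construction. Section 4 deduces relaxation stability for all but countably many $r$, and shows that neither the exceptional radii nor (A3) can be omitted. Section 5 identifies the limit of discrete approximations.

Two obstacles shape the proof. The delays link infinitely many instants, and the oscillations at all of them must be synchronized through increasing maps. Moreover, errors on a small set cannot be removed by Filippov's theorem, because $\dot x(\theta)$ is not Lipschitz in $\theta$.

Several ideas come from elsewhere. The final limit follows the Baire category method of Cellina [2] and De Blasi and Pianigiani [3]. Lemma 3.4 is inspired by monotone matching of words in Kakutani equivalence [4,10] and by martingale arguments for curves and porous sets [11]. The harmonic weights in Lemma 3.5 discretize Maharam's extension [7].

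## 2. Approximation of relaxed trajectories

In this section we state the main theorem and reduce it to one proposition. Points of $V^{d+1}$ are written $(v_0,w)=(v_0,v_1,\dots,v_d)$, and $\pi_i m$ is the $v_i$-marginal of a measure $m$. We write $|m|$ for total variation and
$$\|m\|:=\sup\Big\{\int u\,dm\ \Big|\ |u|\le1,\ \operatorname{Lip}u\le1\Big\}.$$
On probability measures this norm is equivalent to the Kantorovich transport distance.

Let $\mathcal Y$ be the compact metrizable space of Young measures $\mu=(\mu_t)_{t\in[a,b]}$ on $V^{d+1}$, with weak convergence of $\mu_t\,dt$. To $\mu$ we always associate
$$\nu_t:=\pi_0\mu_t\quad(t\ge a),\qquad \nu_t:=\delta_{\dot c(t)}\quad(t<a),$$
and the arc $x$ with $\dot x(t)=\int v\,d\nu_t(v)$. This arc depends continuously on $\mu$ in the uniform norm.

**Definition 2.1.** We call $\mu\in\mathcal Y$ a *relaxed trajectory*, and write $\mu\in\mathcal R_r$, if for a.e. $t\in[a,b]$
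$$v_0\in F(z^x(t),w)+r\mathbb B\quad\text{for $\mu_t$-a.e. }(v_0,w), \tag{2.1}$$
$$\pi_i\big(g_i(t,x(t),v_0)\,\mu_t\big)=\dot\theta^x_i(t)\,\nu_{\theta_i^x(t)},\qquad i=1,\dots,d. \tag{2.2}$$

For delays independent of $x$ the weights cancel, and (2.2) is Warga's condition. We identify an arc with the Young measure $\delta_{(\dot x(t),w^x(t))}$, which satisfies (2.2). The solutions of (1.2) then form a set $\mathcal S_r\subset\mathcal R_r$.

**Theorem 2.2.** *Assume* (A1)–(A3).

1. *If $r<r'$, every $\bar\mu\in\mathcal R_r$, with arc $\bar x$, is the limit in $\mathcal Y$ of trajectories $x^k\in\mathcal S_{r'}$ with $x^k(b)=\bar x(b)$.*
2. *For every $r$, $\ \mathcal R_r=\bigcap_{r'>r}\operatorname{cl}\mathcal S_{r'}$. In particular, $\mathcal R_r$ is compact.*
3. *For all but countably many $r$, $\ \mathcal R_r=\operatorname{cl}\mathcal S_r$.*

Two elementary facts will be used repeatedly. In both, $\phi^k\to\phi$ uniformly, and all slopes lie in a fixed compact subset of $(0,\infty)$.

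**(L)** If $u$ is a measurable map from $I$ to a compact metric space, then $u\circ\phi^k\to u\circ\phi$ in measure. This follows from Lusin's theorem.

**(C)** The identity $\pi_i(g^k\mu^k_t)=\dot\phi^k(t)\nu^k_{\phi^k(t)}$ passes to the limit when $\mu^k\to\mu$ in $\mathcal Y$ and the continuous functions $g^k(t,v_0)$ converge uniformly. Indeed, it is equivalent to
$$\int_a^b\!\!\int u(\phi^k(t),v_i)\,g^k\,d\mu^k_t\,dt=\int_{\phi^k(a)}^{\phi^k(b)}\!\!\int u(s,v)\,d\nu^k_s\,ds\quad\text{for all continuous }u.$$
Condition (2.1) also passes to the limit, even when the radii vary and converge, since it says that $(\operatorname{dist}(v_0,F)-r)_+$ has integral zero.

Now fix $\bar\mu$, its arc $\bar x$, and $\bar\theta:=\theta^{\bar x}$. We freeze the state by writing
$$F(t,w):=F(z^{\bar x}(t),w),\qquad g(t,v):=\big(g_i(t,\bar x(t),v)\big)_{i=1}^d,$$
$$\Gamma_r(t):=\{(v_0,w)\in V^{d+1}\mid v_0\in F(t,w)+r\mathbb B\}.$$
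In a product $g_i\mu$, the factor is $g_i(t,v_0)$. By (A3), the linear part $D(t)$ of $g(t,\cdot)$ has a continuous right inverse $R(t)$.

A *process of level $r$* is a pair $(\phi,\mu)$, with $\phi:[a,b]\to\mathbb R^d$ Lipschitz and $\mu\in\mathcal Y$, such that
$$\phi(a)=\bar\theta(a),\qquad\phi(b)=\bar\theta(b),\qquad\|\phi_i-\bar\theta_i\|_\infty<\tau_0/2, \tag{2.3}$$
$$\operatorname{supp}\mu_t\subset\Gamma_r(t),\qquad\pi_i(g_i\mu_t)=\dot\phi_i(t)\,\nu_{\phi_i(t)}\quad\text{a.e.},\quad i=1,\dots,d. \tag{2.4}$$
Taking masses gives $\dot\phi_i=\int g_i\,d\mu_t\in[\kappa,1/\kappa]$, so $\phi$ is a continuous function of $\mu$. Also $t-\phi_i(t)>\tau_0/2$. Define
$$\operatorname{Var}\mu:=\int_a^b\Big(\int|v|^2d\nu_t-\Big|\int v\,d\nu_t\Big|^2\Big)dt .$$
This function is upper semicontinuous on $\mathcal Y$.

**Proposition 2.3.** *Let $(\phi,\mu)$ be a process of level $r<r'$. There are processes $(\phi^k,\mu^k)$ of level $r'$ with $\mu^k\to\mu$ and $\operatorname{Var}\mu^k\to0$.*

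The proposition is proved in Section 3.

**Proof of Theorem 2.2.** The pair $(\bar\theta,\bar\mu)$ is a process of level $r$. Take $r<r_1<r_2<\cdots\uparrow r^*$ and a small closed ball $B_0\subset\mathcal Y$ centered at $\bar\mu$. Proposition 2.3 and upper semicontinuity give nested closed balls $B_k\subset B_0$, with radii tending to zero, such that $B_k$ is centered at a process of level $r_k$ and $\operatorname{Var}<1/k$ on $B_k$. By (C), their common point is a process of level $r^*$. Its variance is zero, so $\nu_t=\delta_{v(t)}$. By (2.4), $\mu_t$ is then the Dirac measure at $(v(t),v(\phi_1(t)),\dots,v(\phi_d(t)))$.

Shrinking $B_0$ and $r^*-r$, we obtain pairs $(\phi^k,v^k)$ whose Young measures tend to $\bar\mu$. They satisfy (2.3), $v^k=\dot c$ on $[a-\Delta,a)$, and
$$v^k(t)\in F\big(t,(v^k(\phi^k_i(t)))_i\big)+(r+1/k)\mathbb B,\qquad\dot\phi^k(t)=g(t,v^k(t)). \tag{2.5}$$

It remains to restore the state. Put $y^k(t):=c(a)+\int_a^tv^k+(t-a)e_k$, where $e_k\to0$ is chosen so that $y^k(b)=\bar x(b)$. Then $y^k\to\bar x$ and $\phi^k\to\bar\theta$ uniformly. Choose a smooth $R_1$ so close to $R$ that $D(t)R_1(t)$ is invertible.

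By the implicit function theorem, $\vartheta(t,y+R_1(t)\xi)=\theta$ has a unique small solution $\xi(t,y,\theta)$, of class $C^1$, near the compact curve $(t,\bar x(t),\bar\theta(t))$. The map $\Pi:=y+R_1(t)\xi$ satisfies $\Pi(t,y,\vartheta(t,y))=y$. Differentiation gives, on that curve,
$$\Pi_t+\Pi_yv+\Pi_\theta\,g(t,v)=v\quad\text{for all }v.$$
Set $x^k(t):=\Pi(t,y^k(t),\phi^k(t))$ on $[a,b]$ and $x^k:=c$ before $a$. Then $x^k$ agrees with $\bar x$ at $a$ and $b$, $\theta^{x^k}=\phi^k$, and $\|\dot x^k-v^k\|_\infty\to0$. By (2.5) and (A1), $x^k\in\mathcal S_{r'}$ for large $k$. This proves (1).

Assertion (2) follows from (1) and (C). For (3), let $\mu$ range over a countable dense subset of $\mathcal Y$. By (1),
$$\operatorname{dist}(\mu,\mathcal R_r)\le\operatorname{dist}(\mu,\mathcal S_r)\le\lim_{r''\uparrow r}\operatorname{dist}(\mu,\mathcal R_{r''})\qquad(r>0).$$
The left side is monotone in $r$. Hence, outside one countable set of radii, equality holds for all these $\mu$, and $\mathcal R_r=\operatorname{cl}\mathcal S_r$. $\square$

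For Lipschitz data, the enlargement is needed only in $d$ directions.

**Theorem 2.4.** *Assume* (A1), (A2). *Let $\tau$ be $C^2$, and let $F$ be Lipschitz in the component $x(t)$ of $z$, uniformly in the other variables. Let $E\subset\mathbb R^n$ be a subspace with $D_x\tau(t,x)E=\mathbb R^d$ on $\mathcal D$. Then Theorem 2.2, without the equality of endpoints, holds with $\mathbb B\cap E$ in place of $\mathbb B$ in* (1.2) *and* (2.1).

**Proof.** Only (1) needs a new argument. Put $F':=F+r(\mathbb B\cap E)$. Theorem 2.2 for $F'$ gives arcs $x^k\to\bar\mu$ whose residuals with respect to $F'$ tend to zero uniformly. Let $R_E(t,x)$ be a right inverse of $D_x\vartheta$ with range in $E$, Lipschitz near the graph of $\bar x$. Consider the system
$$\dot y(t)\in F'(z,w),\qquad\dot x(t)=\dot y(t)+R_E(t,x)\big(\dot\theta^{x^k}(t)-g(t,x,\dot y(t))\big),$$
where $z,w$ are formed from $x$ with the prescribed deviations $\theta^{x^k}$.

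On successive intervals of length $\tau_0/2$ this is an ordinary Lipschitz inclusion for $(x,y)$, and $(x^k,x^k)$ is an approximate solution. By Filippov's theorem [1, Chapter 2], if the residual is uniformly at most $\delta$ and the initial error is at most $\delta$, with $\delta$ small, there is a solution whose derivative differs by at most $C\delta$ a.e. Stepwise application gives a solution with the initial data of $x^k$ such that $\dot x-\dot x^k$ and $\dot y-\dot x^k$ are uniformly $o(1)$.

Since $\frac d{dt}\vartheta(t,x)=\dot\theta^{x^k}$, the prescribed deviations are those of $x$. Finally, $\dot x-\dot y$ lies in $E$ and is uniformly $o(1)$, so $x$ is a trajectory of radius $r'$ for large $k$. $\square$

This also gives the weak relaxation a meaning for constant delays.

**Corollary 2.5.** *Assume* (A1), (A2) *and the $C^2$ and Lipschitz conditions of Theorem 2.4, but no rank condition. Then $\mathcal R_0$ is the set of limits of exact solutions of* (1.2) *with $r=0$ and delays $\tau_i(t,x)+y_i^k(t)$, where $y^k$ is Lipschitz, $y^k(a)=0$ and $\|\dot y^k\|_\infty\to0$.*

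**Proof.** Adjoin a state $y\in\mathbb R^d$ with zero history and dynamics $\dot y=0$. Use the delays $\tau_i+y_i$ and the velocity set $V\times[-\delta,\delta]^d$ with $\delta$ small. Apply assertion (2), as given by Theorem 2.4, with $E=\{0\}\times\mathbb R^d$. $\square$

## 3. Construction of oscillating processes

This section proves Proposition 2.3. Lemmas 3.1–3.3 correct and regularize processes. Lemma 3.4 synchronizes labels along the delays. Lemmas 3.5 and 3.6 split a process into compatible pieces, most of which are nearly Dirac.

For probability measures $\tilde\mu$ on $V^{d+1}$ and $\nu^1,\dots,\nu^d$ on $V$, and for $\lambda\in\mathbb R^d$, define the *$r$-defect* at time $t$ as
$$\int\big(\operatorname{dist}(v_0,F(t,w))-r\big)_+d\tilde\mu+\sum_{i=1}^d\|\pi_i(g_i\tilde\mu)-\lambda_i\nu^i\| .$$

**Lemma 3.1.** (a) *For all $t,\nu^1,\dots,\nu^d$ there are $\lambda$ and a probability $\mu$ on $\Gamma_0(t)$ with $\pi_i(g_i\mu)=\lambda_i\nu^i$ for all $i$.*

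(b) *Given $r<r'$ and $\delta>0$, there is $\varepsilon>0$ with the following property. If the $r$-defect of $(\tilde\mu,\lambda,(\nu^i))$ at $t$ is at most $\varepsilon$, some probability $\mu$ on $\Gamma_{r'}(t)$ satisfies $\pi_i(g_i\mu)=\lambda_i\nu^i$ for all $i$ and $\|\mu-\tilde\mu\|\le\delta$.*

These conclusions are closed conditions on compact metric spaces, so $\mu$ can be chosen as a Borel function of the data.

**Proof.** Let $y(w)\in F(t,w)$ be a Borel selection.

(a) By downward induction on $j$ we construct probabilities $\mu^{v_1,\dots,v_j}$ on $\Gamma_0(t)$ for which the coordinates $v_1,\dots,v_j$ are fixed and $\pi_i(g_i\mu^{v_1,\dots,v_j})$ is proportional to $\nu^i$ for $i>j$. For $j=d$ take $\delta_{(y(w),w)}$. To pass from $j$ to $j-1$, normalize
$$\int\Big(\int g_j\,d\mu^{v_1,\dots,v_j}\Big)^{-1}\mu^{v_1,\dots,v_j}\,d\nu^j(v_j).$$

(b) Here $o(1)$ is uniform as $\varepsilon\to0$. Put $\tilde\lambda_i:=\int g_i\,d\tilde\mu=\lambda_i+o(1)$. Transport $\pi_i(g_i\tilde\mu)/\tilde\lambda_i$ to $\nu^i$ by a Markov kernel with mean displacement $o(1)$, and apply these kernels independently to $v_1,\dots,v_d$. Since $v_0$ is unchanged and $g_i\ge\kappa$, the resulting measure $\mu'$ satisfies $\pi_i(g_i\mu')=\tilde\lambda_i\nu^i$ and $\|\mu'-\tilde\mu\|=o(1)$.

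Let $\mu''$ be the restriction of $\mu'$ to $\Gamma_{(r+r')/2}(t)$. By uniform continuity and Chebyshev's inequality, the measures $e_i:=\tilde\lambda_i\nu^i-\pi_i(g_i\mu'')\ge0$ have mass $o(1)$. Let $\omega_i$ be the image under $w\mapsto(y(w),w)$ of
$$g_i(t,y(w))^{-1}\;\nu^1\otimes\dots\otimes\nu^{i-1}\otimes e_i\otimes\nu^{i+1}\otimes\dots\otimes\nu^d .$$
Then $\pi_i(g_i\omega_i)=e_i$, and $\pi_j(g_j\omega_i)\le\kappa^{-2}|e_i|\nu^j$ for $j\ne i$. Thus $m:=\mu''+\sum_i\omega_i$ has mass $1+o(1)$, and $\pi_j(g_jm)=q_j\nu^j$ with $q_j=\lambda_j+o(1)$ uniformly.

Replace $v_0$ by $v_0+R(t)\xi$, where
$$\xi_j:=\Big(\frac{|m|\lambda_j}{q_j(v_j)}-1\Big)g_j(t,v_0).$$
This shift is uniformly $o(1)$ and multiplies $g_j$ by $|m|\lambda_j/q_j(v_j)$. The image of $m/|m|$ is the required $\mu$. $\square$

**Lemma 3.2.** *Given $r<r'$ and $\delta>0$, there is $\varepsilon>0$ with the following property. Let $\phi$ have increasing bi-Lipschitz components and satisfy* (2.3). *Let $\tilde\mu\in\mathcal Y$ be such that $(\tilde\mu_t,\dot\phi(t),(\tilde\nu_{\phi_i(t)}))$ has $r$-defect at most $\varepsilon$ for a.e. $t$. Then there is a process $(\phi,\mu)$ of level $r'$ with $\|\mu_t-\tilde\mu_t\|\le\delta$ a.e.*

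**Proof.** Apply Lemma 3.1(b) on successive intervals of length $\tau_0/2$, using the marginals $\nu_{\phi_i(t)}$ already constructed. If the earlier corrections are at most $\delta'$, the new defect is at most $\varepsilon+C\delta'$. The number of intervals is fixed, so the tolerances can be chosen backward. $\square$

**Lemma 3.3.** *Let $(\phi,\mu)$ be a process of level $r<r'$. Divide $[a,b]$ into $N$ equal cells. For large $N$ there are processes $(\phi^N,\mu^N)$ of level $r'$ and families $\mathcal H_N$ of cells such that:*

1. *$\phi^N=\phi$ at the nodes, and $\int_a^b\|\mu_t^N-\mu_t\|\,dt\to0$;*
2. *the total length of $\mathcal H_N$ tends to $b-a$;*
3. *$\phi^N$ is affine on each $J\in\mathcal H_N$, and the essential oscillation of $\nu^N$ on $\phi_i(J)$ tends to zero uniformly in $J\in\mathcal H_N$ and $i$.*

**Proof.** Extend the grid to the left of $a$ by *initial* cells. Say that $J$ *reads* $J'$ if some $\phi_i(J)$ meets $J'$. Each cell reads, and is read by, a bounded number of cells. Chains of readings have bounded length.

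Call $J\subset[a,b]$ *calm* if (2.4) holds at some $t_J\in J$ for which
$$\frac1{|J|}\int_J\|\mu_t-\mu_{t_J}\|\,dt\le\varepsilon_N,\qquad\frac1{|J'|}\int_{J'}\|\nu_s-\nu_{\phi_i(t_J)}\|\,ds\le\varepsilon_N$$
for every $i$ and every cell $J'$ meeting $\phi_i(J)$. By Lebesgue's differentiation theorem, we can choose $\varepsilon_N\to0$ so that the other cells of $[a,b]$ have total length $o(1)$.

Divide the cells of $[a,b]$ into three families.

- $\mathcal K$ consists of the cells that are not calm and all cells they read, directly or through a chain.
- $\mathcal T$ consists of the other cells that read a cell of $\mathcal K$, directly or through a chain.
- $\mathcal H_N$ consists of the rest.

Then $\mathcal K\cup\mathcal T$ has length $o(1)$. Apart from initial cells, $\mathcal K$ reads only $\mathcal K$, and $\mathcal H_N$ reads only $\mathcal H_N$.

On $\mathcal K$ keep $(\phi,\mu)$. On the other cells we work from left to right and make $\|\mu^N_t-\mu_{t_J}\|=o(1)$, uniformly on $J\in\mathcal H_N$ and on average over $J\in\mathcal T$. Since chains have bounded length, these estimates remain uniform over the cells.

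Let $J$ be the current cell, and let $\lambda^J=\dot\phi(t_J)+o(1)$ be the mean slope of $\phi$ on it. Calmness and the induction hypothesis give
$$\frac1{|J'|}\int_{J'}\|\nu^N_s-\nu_{\phi_i(t_J)}\|\,ds=o(1)\quad\text{whenever $J'$ meets }\phi_i(J). \tag{3.1}$$

If $J\in\mathcal H_N$, then $\nu^N$ has oscillation $o(1)$ on each such $J'$, so the integrand in (3.1) is uniformly $o(1)$. Take $\phi^N$ affine on $J$ and apply Lemma 3.1(b) with $\tilde\mu=\mu_{t_J}$ and $\lambda=\lambda^J$. This also gives (3).

If $J\in\mathcal T$, let $X$ be the compact convex set of maps $J\to\mathbb R^d$ that agree with $\phi$ at the ends and have slopes in $[\kappa,1/\kappa]$. For $\psi\in X$, let $\Phi(\psi)$ consist of those $\xi\in X$ for which some Young measure $m$ on $J$ satisfies
$$\operatorname{supp}m_t\subset\Gamma_{r'}(t),\qquad\pi_i(g_im_t)=\dot\xi_i(t)\,\nu^N_{\psi_i(t)},\qquad\int_J\|m_t-\mu_{t_J}\|\,dt\le\delta_N|J| .$$
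For suitable $\delta_N\to0$, this set is nonempty. Indeed, by (3.1), $\|\nu^N_{\psi_i(t)}-\nu_{\phi_i(t_J)}\|=o(1)$ outside a set $E$ of measure $o(|J|)$, uniformly in $\psi$. On $E$ use Lemma 3.1(a). On $J\setminus E$ use Lemma 3.1(b), with the constant $\lambda=\lambda^J+o(1)$ that makes the mean speed over $J$ equal to $\lambda^J$.

The sets $\Phi(\psi)$ are convex. The graph of $\Phi$ is closed, by (L), weak compactness, and weak lower semicontinuity of the last integral. A self-map of a compact convex set with nonempty convex values and closed graph has a fixed point [5]. Such a point and its measure $m$ define $(\phi^N,\mu^N)$ on $J$. The estimates obtained on the three families imply (1). $\square$

The next lemma imposes no consistency between the maps and the permutations.

**Lemma 3.4.** *Let $S$ be a finite set. Let finitely many pairs $(A,\sigma)$ be given, where $A:J\to J'$ is an increasing affine bijection between subintervals of $I$ and $\sigma$ is a permutation of $S$. Let $\eta>0$, and let $\varepsilon>0$ be less than all the slopes. There are piecewise affine homeomorphisms $\psi:J\to J'$, one for each pair, with $|\dot\psi-\dot A|\le\varepsilon$, and Borel maps $s_j:I\to S$, common to all pairs, such that:*

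1. *$\mathbf 1_{\{s_j=s\}}\to1/|S|$ weakly\* in $L^\infty(I)$ for each $s\in S$;*
2. *$\limsup_{j\to\infty}|\{t\in J\mid s_j(\psi(t))\ne\sigma s_j(t)\}|\le\eta|J|$ for each pair.*

**Proof.** *Tiles.* Let $G$ be the permutation group of $S$. Choose $q\in(1/2,1)$ such that every given slope $\lambda$ satisfies
$$q(\lambda+\varepsilon)\ge\lambda+\varepsilon/2,\qquad q(\lambda-\varepsilon/2)\ge\lambda-\varepsilon.$$
Divide $I$ into one interval of relative length $q$, with digit $0$, and $|G|$ equal intervals whose digits are the elements of $G$. Repeat this division indefinitely, and call the resulting intervals *tiles*. The *label* of a tile is the product of its digits from left to right, with $0$ counted as the identity.

There is $C_0$ such that every subinterval of $I$ of length $C_0\ell$ contains a tile with any prescribed label and with length in $(q\ell,\ell]$. To see this, take a tile of comparable length inside the subinterval, append one digit to correct the label, and then append zeros.

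*Maps.* Fix a pair $(A,\sigma)$ with slope $\lambda$. Call tiles $T,T'$ *matched* if $\operatorname{label}T'=\sigma\operatorname{label}T$. A *gap* is a pair of intervals $(Y,Y')$, with length $L:=|Y|$ and tilt $u:=|Y'|/|Y|-\lambda$. It is *active* if $|u|\le\varepsilon/2$. Start with the gap $(J,J')$, of tilt zero, and fix a small $\zeta>0$.

In an active gap choose matched tiles $T\subset Y$ and $T'\subset Y'$, within $O(\zeta L)$ of the midpoints, such that $\ell:=|T|\in(q\zeta L,\zeta L]$ and $u':=|T'|/|T|-\lambda$ satisfies
$$\varepsilon/2\le|u'|\le\varepsilon,\qquad uu'\ge0.$$
The choice of $q$ permits this. Removing the tiles leaves two gaps, with lengths $L_{1,2}=L/2+O(\zeta L)$ and tilts $u_{1,2}=u+O(\zeta)$. Since $L_1+L_2=L-\ell$ and $L_1u_1+L_2u_2=Lu-\ell u'$,
$$L_1u_1^2+L_2u_2^2=Lu^2+\ell(u^2-2uu')+\sum_{i=1}^2L_i(u_i-u)^2\le Lu^2+O(\zeta\ell).$$

Repeat this in all active gaps. The removed tiles are disjoint, so the sum of $Lu^2$ over all gaps stays $O(\zeta)|J|$. For small $\zeta$, the inactive gaps therefore have total length at most $\eta|J|/2$, and all tilts are at most $\varepsilon$ in modulus. The total active length decreases geometrically. Stop when it is below $\eta|J|/2$, and let $\psi$ be affine from each chosen $T$ to $T'$ and from each remaining $Y$ to $Y'$.

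*Labels.* Under normalized Lebesgue measure, the digits of $t\in I$ are independent and identically distributed. Let $\gamma_j(t)$ be their product up to the end of the first run of $j$ zeros. Put $s_j(t):=\gamma_j(t)s_*$ for a fixed $s_*\in S$.

If $T$ has $k<j$ digits and $A_T:I\to T$ is the increasing affine bijection, then
$$\gamma_j(A_Ty)=(\operatorname{label}T)\,\gamma_j(y)$$
unless $y$ begins with $j-k$ zeros. Applied to the finitely many matched tiles, this proves (2). Given the positions of the zeros, $\gamma_j(y)$ is uniform on $G$ unless $y$ begins with $j$ zeros. Hence $s_j$ is asymptotically uniform on every tile, which proves (1). $\square$

Fix a finite set $P$ and numbers $K\ge1$, $\delta_0\in(0,1]$. A *table* is a tuple $(m_0,\dots,m_d)$ of nonzero nonnegative measures on $P^{d+1}$ with $K^{-1}m_0\le m_i\le Km_0$. Its *sides* $\hat\nu_i:=\pi_im_i$ are required to have mass at most $2$ and no atom lighter than $\delta_0$. The symbol $\operatorname{av}_s$ denotes the average over $s\in S$.

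**Lemma 3.5.** *For $0<\varepsilon<1/2$ there are a finite set $S$, functions $\chi^s:P\to(0,\infty)$, and points $p^s\in P$ with*
$$|\operatorname{av}_s\chi^s-1|\le\varepsilon,\qquad\operatorname{av}_s\max_{p\ne p^s}\chi^s(p)\le\varepsilon, \tag{3.2}$$
*such that the following holds. For every table there are functions $u^s\ge0$ on $P^{d+1}$ and permutations $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_d$ of $S$, Borel in the table, with*
$$\big|\pi_i(u^sm_i)-\chi^{\sigma_is}\hat\nu_i\big|\le\varepsilon\,|\chi^{\sigma_is}\hat\nu_i|\quad\text{for all }s,i,\qquad|\operatorname{av}_su^sm_0-m_0|\le\varepsilon. \tag{3.3}$$

It is essential below that the first estimate in (3.3) holds for every $s$.

**Proof.** It suffices to obtain that estimate with an absolute multiple of $\varepsilon$. Call the functions $\chi^s$ *letters*, and give each side a copy of the list of letters. A *group* consists of a function $u$ and one letter $\chi$ from each side $i$ with $|\pi_i(um_i)-\chi\hat\nu_i|\le C\varepsilon|\chi\hat\nu_i|$. We shall split the $d+1$ lists into groups.

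*The letters.* Put $\rho:=1+\varepsilon$, $k_0:=\lceil|P|^d/\varepsilon\rceil$ and $A:=8K^2/\delta_0$. Choose an integer $L\ge2$ with $\rho^L\ge2/(\varepsilon\delta_0)$. Let $k_1$ be a large integer; bounds $O(1)$ will be independent of $k_1$ and of the table. Put $\alpha:=\rho^{-L}/k_1$, and let $Z$ be the set of integers in $[k_0,Ak_0)\cup(k_1/A,k_1]$. Then $\sum_{k\in Z}1/k=O(1)$. The list contains:

- the *main letters* $k^{-1}\mathbf 1_{\{p\}}+\alpha$, for $p\in P$ and $k_0\le k\le k_1$;
- for $k\in Z$ and $1\le j<L$, the letters of *class* $(k,j)$, namely $M_j$ copies of $\rho^{-L}k^{-1}\Phi$ for every $\Phi:P\to\{1,\rho,\dots,\rho^j\}$;
- for $k\in Z$ and each integer $0\le h\le h(k):=\lfloor\log_\rho(k_1/k)\rfloor$, $M_0$ copies of the constant $\alpha\rho^h$, said to have *height* $h$.

Here $M_{L-1}:=d|P|$ and $M_{j-1}:=d(j+1)^{|P|}M_j$. The maxima of the letters of the last two kinds have sum $O(1)$, and so do the terms $\alpha$ in the main letters. Hence the sum of all letters is $\log k_1+O(1)$ at every point of $P$.

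*Grouping main letters.* A *candidate* is a pair $(\mathbf p,l)$ with $m_0(\mathbf p)>0$ and $l\in\{1,2,\dots\}$. Its function is $u=l^{-1}\mathbf 1_{\{\mathbf p\}}$. On side $i$, order the candidates having a given $p_i$ by increasing $l/m_i(\mathbf p)$, with a fixed rule for ties. Counting by integer parts shows that the rank $k^{(i)}$ of $(\mathbf p,l)$ satisfies
$$\big|k^{(i)}-l\,\hat\nu_i(p_i)/m_i(\mathbf p)\big|\le|P|^d. \tag{3.4}$$
Accept the candidate if all its ranks lie in $[k_0,k_1]$. By (3.4) and the choice of $k_0$ and $L$, it forms a group with the main letters indexed by $(p_i,k^{(i)})$.

The quantities $l\hat\nu_i(p_i)/m_i(\mathbf p)$ on different sides differ by a factor at most $A/4$. So a candidate is accepted as soon as one of its ranks lies in $[Ak_0,k_1/A]$. In particular, it is accepted if $2Ak_0\le l\le k_1m_0(\mathbf p)/(4A)$, and only if $l\le k_1$. Since $y\log y$ is bounded on $(0,2]$,
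$$\sum_{\text{accepted}}u\,m_0=(\log k_1)\,m_0+O(1). \tag{3.5}$$

*Grouping the other nonconstant letters.* Consider an unused main letter $(p,k)$ on side $i$. If $\hat\nu_i(p)=0$, it acts as a constant of height $0$. Otherwise $k\in Z$. In that case, up to relative error $\varepsilon$ in $L^1(\hat\nu_i)$, the letter equals $\rho^{-L}k^{-1}\Phi$, where $\Phi=\rho^L$ at $p$ and $\Phi=1$ elsewhere. Assign it to class $(k,L)$.

Now treat $j=L,L-1,\dots,1$ in turn. For each unused letter of class $(k,j)$ on a side $i$, put $u(\mathbf p):=\rho^{-L}k^{-1}\Phi(p_i)$. On every other side $i'$,
$$\pi_{i'}(um_{i'})=\rho^{-L}k^{-1}\Phi'\hat\nu_{i'}\quad\text{with }1\le\Phi'\le\rho^j.$$
If $j>1$, then $\Phi'$ is within a factor $\rho$ of a function with values in $\{1,\rho,\dots,\rho^{j-1}\}$, so we complete the group with letters of class $(k,j-1)$. If $j=1$, we use constants of height $h(k)$. For each $k$, at most $M_{j-1}$ letters are requested from any side, so the supply suffices.

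*Grouping constants.* Only constants remain, equally many on each side. Put
$$N_h:=M_0\,\#\{k\in Z\mid h(k)\ge h\},\qquad\Sigma_h:=\sum_{h'\ge h}N_{h'}.$$
For $h\ge1$, each side started with $\Sigma_h$ constants of height at least $h$ and has used at most $N_h$ of them. The number left therefore lies between $\Sigma_{h+1}$ and $\Sigma_h$. Sort the remaining letters on each side by decreasing height. Letters in the same position then differ in height by at most one, and they form a group with a constant $u$.

Index the groups by their letters on side $0$; this defines $u^s$ and $\sigma_i$. The groups not counted in (3.5) contribute $O(1)$ to $\sum_su^sm_0$. Multiply all letters and all $u^s$ by $|S|/\log k_1$. For large $k_1$ this gives (3.2) and (3.3). Fixed rules for the choices make them Borel. $\square$

**Lemma 3.6.** *Let $(\phi,\mu)$ be a process of level $r$, and let $\varepsilon>0$ be small. Let $P\subset V$ be a finite $\varepsilon$-net and $Q:V\to P$ a Borel nearest-point map, applied coordinatewise and to measures. Put $K:=2\kappa^{-2}$. For some $\delta_0>0$ there are measurable families of measures $\hat\nu_t$ $(t\in I)$ and of tables $(m_{0,t},\dots,m_{d,t})$ (a.e. $t\in[a,b]$), with sides $\hat\nu_t,\hat\nu_{\phi_1(t)},\dots,\hat\nu_{\phi_d(t)}$, such that $\hat\nu_t=Q\nu_t$ for $t<a$ and*
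$$\operatorname{supp}m_{0,t}\subset Q\Gamma_r(t),\qquad|m_{0,t}-Q\mu_t|\le\varepsilon,\qquad m_{i,t}(\mathbf p)=(1+O(\varepsilon))\frac{g_i(t,p_0)}{\dot\phi_i(t)}\,m_{0,t}(\mathbf p).$$
*The constant in $O(\varepsilon)$ does not depend on $P$.*

**Proof.** The measures $m_0:=Q\mu_t$ and $m_i:=Q(g_i\mu_t)/\dot\phi_i(t)$ have all the required properties except the lower bound on atoms. Put $\gamma_0:=1$ and $\gamma_i(\mathbf p):=g_i(t,p_0)/\dot\phi_i(t)$. To *add mass $y$ at $\mathbf p$* means to add $y\gamma_i(\mathbf p)\delta_{\mathbf p}$ to each $m_i$.

Take a small $\zeta>0$; constants in $O(\zeta)$ may depend on $P$. On the $k$th interval of length $\tau_0/2$, suppose that all earlier measures satisfy $\hat\nu_s\ge Q\nu_s$ and $|\hat\nu_s-Q\nu_s|=O(\zeta)$, and have no atom lighter than $\zeta^{k-1}$. This is true for $k=1$.

For each $i\ge1$ and $p\in P$, choose $\mathbf p$ as follows: $p_i=p$; for the other $j\ge1$, $p_j$ is a heaviest atom of $\hat\nu_{\phi_j(t)}$; and $p_0\in QF(t,p_1,\dots,p_d)$. Add mass $(\hat\nu_{\phi_i(t)}-Q\nu_{\phi_i(t)})(p)/\gamma_i(\mathbf p)$ at $\mathbf p$. After all these additions, add mass $\zeta^k$ at every atom of $m_0$. Then $\hat\nu_t:=\pi_0m_0$ satisfies the induction hypothesis for $k+1$.

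For $i\ge1$, the excess of $\pi_im_i$ over $\hat\nu_{\phi_i(t)}$ is $O(\zeta)$ at the chosen heaviest atom, whose mass is at least $1/|P|$. It is $O(\zeta^k)$ at the other atoms and zero elsewhere. Thus the ratio of the two measures is $1+O(\zeta)$. Divide $m_i(\mathbf p)$ by this ratio at $p_i$. There are finitely many steps, so a small enough $\zeta$ proves the lemma. $\square$

**Proof of Proposition 2.3.** Put $r'':=(r+r')/2$ and take a small $\varepsilon>0$. Constants $C$ do not depend on $\varepsilon$, and $o(1)$ refers to $\varepsilon\to0$.

*Step 1: pieces.* Apply Lemma 3.6 and then Lemma 3.5, obtaining $S$, $u^s_t$ and $\sigma_{i,t}$. Put
$$\nu_t^s:=\chi^s\hat\nu_t,\qquad\mu^s_t:=u_t^sm_{0,t},\qquad\ell^s_t:=|\nu^s_t| .$$
There is $\Lambda\ge1$, depending on $\varepsilon$, with $\Lambda^{-1}\le\ell^s_t\le\Lambda$. The two lemmas give, a.e.,
$$|\pi_0\mu^s_t-\nu^s_t|\le\varepsilon\ell_t^s,\qquad\big|\pi_i(g_i\mu_t^s)-\dot\phi_i(t)\,\nu^{\sigma_{i,t}s}_{\phi_i(t)}\big|\le C\varepsilon\ell^s_t, \tag{3.6}$$
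$$\|\operatorname{av}_s\mu^s_t-\mu_t\|\le C\varepsilon,\qquad|\operatorname{av}_s\ell^s_t-1|\le C\varepsilon. \tag{3.7}$$
The last inequality holds on all of $I$. Set
$$L_0:=\varepsilon^{-1}\log(\Lambda/\varepsilon^2),\qquad\eta:=\varepsilon\Lambda^{-1}(1+4d/\kappa)^{-L_0}.$$

*Step 2: synchronization.* Take the process $(\phi^N,\mu^N)$ of level $r''$ from Lemma 3.3. On each $J\in\mathcal H_N$ let $\sigma_{i,J}$ be a most frequent value of $\sigma_{i,t}$. Apply Lemma 3.4 to all pairs $(\phi_i^N|_J,\sigma_{i,J})$, with slope tolerance $\varepsilon$ and relative error $\eta/(4d(b-a))$. This defines $\psi_i$ on $\mathcal H_N$. Elsewhere put $\psi_i:=\phi^N_i$.

The map $\psi$ agrees with $\phi$ at the nodes and has slopes in $[\kappa/2,2/\kappa]$. For large $N$ we have $\|\psi-\phi\|_\infty\le\varepsilon$ and, by Lemma 3.3(3),
$$\big\|\pi_i(g_i\mu^N_t)-\dot\psi_i(t)\,\nu^N_{\psi_i(t)}\big\|\le C\varepsilon\quad\text{for a.e. }t\in[a,b]. \tag{3.8}$$

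As $N\to\infty$, we have $\dot\phi^N\to\dot\phi$ in measure, and $\hat\nu_{\psi_i(t)}\to\hat\nu_{\phi_i(t)}$ in measure by (L). By the density theorem, $\sigma_{i,J}=\sigma_{i,t}$ outside a set of vanishing measure. Fix $N$ large, and then take $s(\cdot):=s_j$ with $j$ large. Outside a Borel set $B\subset[a,b]$ with $|B|\le\eta$, for all $i$ and $s'\in S$,
$$s(\psi_i(t))=\sigma_{i,t}s(t),\qquad|\dot\psi_i(t)-\dot\phi_i(t)|\le2\varepsilon,\qquad|\nu^{s'}_{\psi_i(t)}-\nu^{s'}_{\phi_i(t)}|\le\varepsilon/\Lambda .$$
Write $\mu^\circ_t$, $\nu_t^\circ$, $\ell(t)$ for $\mu_t^{s(t)}$, $\nu_t^{s(t)}$, $\ell_t^{s(t)}$. By (3.6),
$$\big|\pi_i(g_i\mu^\circ_t)-\dot\psi_i(t)\,\nu^\circ_{\psi_i(t)}\big|\le C\varepsilon\ell(t)\quad\text{for a.e. }t\in[a,b]\setminus B. \tag{3.9}$$
By Lemma 3.4(1), (3.2) and (3.7), we may also require that $j$ be so large that
$$\sup_{t\in I}\Big|\int_{a-\Delta}^t(\ell-1)\Big|+\|\mu^\circ_t\,dt-\mu_t\,dt\|+\int_a^b\max_{p\ne p^{s(t)}}\chi^{s(t)}(p)\,dt\le C\varepsilon. \tag{3.10}$$

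*Step 3: cutoff.* Form a graph on $I$ by joining each $t\in[a,b]$ to $\psi_1(t),\dots,\psi_d(t)$. Let $d_B(t)\in[0,\infty]$ be the graph distance to $B$, and put
$$\beta(t):=\min\{1,\ \varepsilon^2\Lambda^{-1}e^{\varepsilon d_B(t)}\}.$$
Adjoining all neighbors to a set multiplies its measure by at most $1+4d/\kappa$. Since $\beta(t)<1$ forces $d_B(t)<L_0$, the choice of $\eta$ gives
$$|\{\beta<1\}|\le\varepsilon/\Lambda. \tag{3.11}$$
Define
$$M_t:=\varepsilon\mu^N_t+\beta(t)\mu^\circ_t,\qquad H_t:=\varepsilon\nu^N_t+\beta(t)\nu_t^\circ,\qquad\varrho(t):=|H_t|=\varepsilon+\beta(t)\ell(t).$$
We claim that for a.e. $t\in[a,b]$, including $t\in B$,
$$\|\pi_0M_t-H_t\|+\big\|\pi_i(g_iM_t)-\dot\psi_i(t)H_{\psi_i(t)}\big\|\le C\varepsilon\varrho(t). \tag{3.12}$$
The first term is bounded by (3.6). In the second, the part involving $\mu^N$ is at most $C\varepsilon^2\le C\varepsilon\varrho(t)$, by (3.8). For the other part, if $t\notin B$, use (3.9) and $e^{-\varepsilon}\le\beta(\psi_i(t))/\beta(t)\le e^\varepsilon$. If $t\in B$, both values of $\beta$ are at most $2\varepsilon^2/\Lambda$, so both remaining measures have mass at most $C\varepsilon^2$. This proves (3.12).

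*Step 4: change of time.* By (3.10) and (3.11), the primitive of $\varrho-1$ is uniformly $O(\varepsilon)$. The points $a-\Delta$, $a$, $b$, $\phi_i(a)$, $\phi_i(b)$ divide $I$ into finitely many fixed intervals. Normalizing $\varrho$ on each of them, we get an increasing bi-Lipschitz bijection $h:I\to I$ that fixes these points and satisfies
$$\dot h=(1+O(\varepsilon))\varrho,\qquad\|h-\mathrm{id}\|_\infty\le C\varepsilon .$$
Put $\tilde\phi_i:=h\circ\psi_i\circ h^{-1}$ and $\tilde\mu_{h(t)}:=M_t/|M_t|$. For small $\varepsilon$, $\tilde\phi$ satisfies (2.3), and
$$\dot{\tilde\phi}_i(h(t))=(1+O(\varepsilon))\,\dot\psi_i(t)\,\frac{\varrho(\psi_i(t))}{\varrho(t)} .$$

Taking masses in (3.12) shows that $|M_t|=(1+O(\varepsilon))\varrho(t)$ and $\varrho(\psi_i(t))\le C\varrho(t)$. Moreover, $\|H_t/\varrho(t)-\tilde\nu_{h(t)}\|=o(1)$ uniformly. For $t\ge a$ this follows from (3.12). For $t<a$ it holds because $H_t$ is supported within $\varepsilon$ of $\dot c(t)$ and $\dot c$ is uniformly continuous. Finally, $M_t$ is supported within $C\varepsilon$ of $\Gamma_{r''}(t)$.

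Divide (3.12) by $\varrho(t)$ and use the uniform continuity of $F$ and $g$. It follows that $(\tilde\mu_t,\dot{\tilde\phi}(t),(\tilde\nu_{\tilde\phi_i(t)}))$ has $r''$-defect $o(1)$, uniformly for a.e. $t$. Lemma 3.2 gives a process $(\tilde\phi,\mu^*)$ of level $r'$ with $\operatorname{ess\,sup}_t\|\mu^*_t-\tilde\mu_t\|=o(1)$.

The measure $\tilde\mu_t\,dt$ is the image under $h$ of $(1+O(\varepsilon))M_t\,dt$. Hence (3.10) and (3.11) give $\tilde\mu\to\mu$ as $\varepsilon\to0$. By (3.6) and (3.10),
$$\operatorname{Var}\tilde\mu\le C\int_a^b\!\!\int|v_0-p^{s(t)}|^2\,dM_t\,dt\le C\varepsilon .$$
Therefore $\mu^*\to\mu$ and $\operatorname{Var}\mu^*\to0$. $\square$

## 4. Relaxation stability of the optimization problem

We now return to $(P_r)$, under one more assumption.

- **(A4)** The functions $f_0$ and $f$ are continuous, and $\Omega$ is closed.

The relaxed problem $(R_r)$ is to minimize
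$$\hat J[\mu]:=f_0(x(b))+\int_a^b\!\!\int f(z^x(t),v_0,w)\,d\mu_t\,dt$$
over $\mu\in\mathcal R_r$ subject to (1.3). The functional $\hat J$ is continuous and extends $J$, so a minimizer exists whenever $(R_r)$ is feasible. Infeasible problems have value $+\infty$. Following [8,15], but with this relaxation, we call $(P_r)$ *stable with respect to relaxation* if $\inf(P_r)=\min(R_r)$.

**Theorem 4.1.** *Under* (A1)–(A4), *for every $r$,*
$$\min(R_r)=\lim_{r'\downarrow r}\inf(P_{r'}).$$
*Moreover, $(P_r)$ is stable with respect to relaxation for all but countably many $r$.*

**Proof.** The approximation in Theorem 2.2(1) preserves the endpoint. Hence
$$\inf(P_{r'})\le\min(R_r)\le\inf(P_r)\qquad(r<r').$$
As $r'\downarrow r$, cluster points of almost optimal trajectories of $(P_{r'})$ are feasible for $(R_r)$, by Theorem 2.2(2). This proves the formula. The displayed inequalities also give stability at every $r>0$ where the monotone function $r\mapsto\min(R_r)$ is left continuous. $\square$

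In the following examples $[a,b]=[0,2]$, $\Delta=2$, $c=0$, and $V$ is a box slightly larger than the range of the velocities.

**Example 4.2.** Convexifying $F$ does not give the relaxation, even for an inclusion linear in the delayed velocity. Consider
$$|\dot x_1(t)|\le\tfrac13,\qquad\dot x_2(t)=\dot x_1\big(t-1+x_1(t)\big).$$
On $[0,1)$ give the values $\dot x_1=\pm\frac13$ equal weights. On $[1,2]$ give the pairs $(-\frac13,\frac13)$, $(\frac13,\frac13)$, $(\frac13,-\frac13)$ of current and delayed values the weights $\frac12,\frac18,\frac38$. Since $g=1+\dot x_1$, condition (2.2) holds. This relaxed trajectory has $x_1\equiv0$ and $x_2(2)=\frac1{12}$. No solution of the already convex inclusion has these properties.

**Example 4.3.** Take $n=3$, $d=2$, $F=\{(0,0,\pm1)\}$, $f=-|v_1-v_2|^2$, $f_0=0$ and $\Omega=\mathbb R^3$. First let $\tau_i=1+x_i$ for $i=1,2$, so that (A1)–(A4) hold. For $r=0$ the delays coincide along every trajectory, and $\inf(P_0)=0$. A relaxed trajectory may have symmetric marginals and $v_2=-v_1$ on $[1,2]$, so $\min(R_0)=-4$. Thus exceptional radii occur.

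If instead $\tau_1=\tau_2=1$, then $\inf(P_r)=0$ and $\min(R_r)\le-4$ for every $r$. Thus (A3) cannot be omitted.

## 5. Convergence of optimal solutions

Finally we identify the limit of discrete approximations. Fix $r$, and put $h_N:=(b-a)/N$ and $t_j:=a+jh_N$. A *polygon* is an arc that is affine on each $[t_j,t_{j+1}]$. It is determined by its Euler differences $[x(t_{j+1})-x(t_j)]/h_N\in V$. Given a tolerance $\eta_N\ge0$, the finite-dimensional problem $(P_{r,N})$ is to minimize $J[x]$ over the polygons with
$$\operatorname{res}[x]:=\operatorname{dist}(x(b),\Omega)+\int_a^b\operatorname{dist}\big(\dot x(t),F(z^x(t),w^x(t))+r\mathbb B\big)\,dt\le\eta_N .$$

**Theorem 5.1.** *Assume* (A1)–(A4), *and let $(R_r)$ be feasible.*

1. *There is a sequence $\eta_N^0\to0$, depending on the problem, such that whenever $\eta^0_N\le\eta_N\to0$, the problems $(P_{r,N})$ have optimal solutions, $\min(P_{r,N})\to\min(R_r)$, and every cluster point of their optimal solutions in $\mathcal Y$ solves $(R_r)$.*
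2. *Suppose also that $(P_r)$ is stable with respect to relaxation, as it is for all but countably many $r$, and has an optimal solution $\bar x$. Add $\int_a^b|\dot x-\dot{\bar x}|^2dt$ to the cost of $(P_{r,N})$. Then $\eta^0_N\to0$ can be chosen so that, whenever $\eta_N^0\le\eta_N\to0$, optimal solutions $\bar x_N$ exist, converge to $\bar x$ uniformly, and satisfy $\dot{\bar x}_N\to\dot{\bar x}$ in $L^2$.*

**Proof.** By (L), the Young measure of an arc depends continuously on $\dot x\in L^1$, and hence so do $J$ and $\operatorname{res}$. Polygons on a fixed grid form a compact set, so each feasible discrete problem has a solution. By (C), every cluster point of arcs $x_N$ with $\operatorname{res}[x_N]\to0$ is feasible for $(R_r)$. Consequently
$$\liminf_{N\to\infty}J[x_N]\ge\min(R_r). \tag{5.1}$$

By Theorem 2.2, an optimal relaxed trajectory is the limit of arcs $x^k\in\mathcal S_{r+1/k}$ satisfying (1.3). The derivatives of the polygonal interpolants of each $x^k$ converge in $L^2$. A diagonal choice gives polygons $y_N$ with $J[y_N]\to\min(R_r)$ and $\eta_N^0:=\operatorname{res}[y_N]\to0$. Together with (5.1), this proves (1).

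For (2), which uses the tracking term of [8,15], let $y_N$ interpolate $\bar x$ and again put $\eta^0_N:=\operatorname{res}[y_N]$. Optimality and stability give
$$J[\bar x_N]+\int_a^b|\dot{\bar x}_N-\dot{\bar x}|^2dt\le J[\bar x]+o(1)=\min(R_r)+o(1).$$
By (5.1) the integral tends to zero, and uniform convergence follows. $\square$

The proof gives no rate for the tolerances $\eta_N^0$.

## References

[1] J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer-Verlag, Berlin, 1984.

[2] A. Cellina, On the differential inclusion $x'\in[-1,+1]$, *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* 69 (1980) 1–6.

[3] F.S. De Blasi, G. Pianigiani, A Baire category approach to the existence of solutions of multivalued differential equations in Banach spaces, *Funkcial. Ekvac.* 25 (1982) 153–162.

[4] J. Feldman, New K-automorphisms and a problem of Kakutani, *Israel J. Math.* 24 (1976) 16–38.

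[5] I.L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952) 170–174.

[6] Y. Jiang, C. Mendico, Y. Wei, F. Zeng, Z. Zheng, State-dependent delays in optimal control and Hamilton–Jacobi equations, arXiv:2609.27776, 2026.

[7] D. Maharam, Incompressible transformations, *Fund. Math.* 56 (1964) 35–50.

[8] B.S. Mordukhovich, Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, *SIAM J. Control Optim.* 33 (1995) 882–915.

[9] B.S. Mordukhovich, L. Wang, Optimal control of neutral functional-differential inclusions, *SIAM J. Control Optim.* 43 (2004) 111–136.

[10] D.S. Ornstein, D.J. Rudolph, B. Weiss, Equivalence of measure preserving transformations, *Mem. Amer. Math. Soc.* 37 (262) (1982).

[11] D. Preiss, G. Speight, Differentiability of Lipschitz functions in Lebesgue null sets, *Invent. Math.* 199 (2015) 517–559.

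[12] J.F. Rosenblueth, R.B. Vinter, Relaxation procedures for time delay systems, *J. Math. Anal. Appl.* 162 (1991) 542–563.

[13] J.F. Rosenblueth, J. Warga, Q.J. Zhu, On the characterization of properly relaxed delayed controls, *J. Math. Anal. Appl.* 209 (1997) 274–290.

[14] E. Stepanov, Relaxation of optimal control problems with shifted controls, *J. Nonlinear Convex Anal.* 3 (2002) 207–230.

[15] L. Wang, Discrete approximations to optimization of neutral functional differential inclusions, *J. Math. Anal. Appl.* 309 (2005) 474–488.

[16] J. Warga, A proper relaxation of controls with variable shifts, *J. Math. Anal. Appl.* 196 (1995) 783–793.

[17] J. Warga, Q.J. Zhu, A proper relaxation of shifted and delayed controls, *J. Math. Anal. Appl.* 169 (1992) 546–561.
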